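# A critical dimension for Subset Simulation on Gaussian random response surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset Simulation is widely used for rare events involving many random variables, and it has been suggested that its sampler may even benefit from high dimension. This paper proves such an effect, and locates its onset, for a response drawn from a Gaussian random field with squared-exponential covariance and short correlation length. Let $n$ be the number of variables and $\beta$ the reliability index, so that the failure probability is close to $p=\Phi(-\beta)$, and let $\beta\to\infty$. If $n\ge(1+\varepsilon)\beta^2/e$, Subset Simulation with Gaussian conditional sampling has vanishing relative error at a cost that is polynomial in $\ln(1/p)$ and independent of $n$. This holds for sufficiently long chains, with adaptive or prescribed thresholds on a fine grid. If $n\le(1-\varepsilon)\beta^2/e$ and the thresholds are fixed before the run, estimating the exceedance curve costs at least $p^{-c}$. This holds for every reversible candidate generator chosen without reference to the response, with any number of hidden variables. If $n=o(\beta^2/\ln\beta)$, every black-box method needs $p^{-1+o(1)}$ evaluations to find one failure point. For this class of problems, dimension is therefore a blessing.

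**Keywords:** Blessing of dimension, Gaussian random field, Markov Chain Monte Carlo, Rare event, Subset Simulation

## 1. Introduction

Risk assessment often comes down to the probability that a response $Y$, computed by a black-box model from $n$ independent standard Gaussian variables $\mathbf X$, exceeds a high threshold. Direct Monte Carlo needs about $1/p$ model evaluations to see an event of probability $p$. Advanced methods aim to replace this by a power of $\ln(1/p)$.

A large $n$ is usually counted as an obstacle. Au and Patelli [1] started from the opposite observation: in practice the sampler of Subset Simulation seems to improve with dimension. They split each variable into many hidden variables and identified the limiting sampler. In their examples the gain was small. This leaves open whether dimension can change the order of the cost, how many variables this takes, and whether hidden variables can supply them.

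### 1.1. Subset Simulation

Subset Simulation [2] reaches the failure event $\{Y>\beta\}$ through thresholds $-\infty=b_0<b_1<\dots<b_J=\beta$. We study the version that keeps only the last state of each Markov chain, as in [3]. The thresholds $b_1,b_2,\dots$ lie on the grid

$$\mathcal G=\{i\beta/\lceil\beta^3\rceil:\ 0\le i\le\lceil\beta^3\rceil\}.$$

Level 0 consists of $N$ independent samples, and $\hat P_0=1$. The samples of level $j$ with $Y>b_{j+1}$ are called *survivors*. For grid points $b\in(b_j,b_{j+1}]$ the estimate is

$$\hat P(b)=\hat P_j\times(\text{fraction of level-}j\text{ samples with }Y>b),\qquad \hat P_{j+1}=\hat P(b_{j+1}).\tag{1}$$

The run stops if $b_{j+1}=\beta$. It also stops if there is no survivor, and the remaining estimates are then zero. Otherwise each of $N$ new samples picks a survivor uniformly at random as its parent and makes $M$ Markov chain steps from it within $\{Y>b_{j+1}\}$.

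Given a level probability $p_0$, the *adaptive rule* takes for $b_{j+1}$ the smallest grid point exceeded by at most $p_0N$ samples. The *prescribed rule* takes the smallest grid point $b$ with $\Phi(-b)\le p_0^{j+1}$, where $\Phi$ is the standard Gaussian CDF. Both rules take $\beta$ if there is no such point.

### 1.2. Generation of conditional samples

The limiting sampler of [1], also proposed in [4], is the preconditioned Crank–Nicolson step [5]. We keep its name from [1].

**Algorithm II (threshold $b$, parameter $0<a<1$)**

*Step I.* Given $\mathbf X$, draw a Gaussian candidate $\mathbf X'$ with mean $a\mathbf X$ and covariance $(1-a^2)I$.

*Step II.* Move to $\mathbf X'$ if its response exceeds $b$. Otherwise stay at $\mathbf X$.

More generally, call Step I *blind* if it is reversible for the standard Gaussian law and is chosen without reference to the response. It may depend on $b$, and it may act on hidden variables $Z_{ij}$ with $X_i=\sum_{j\le n'}Z_{ij}/\sqrt{n'}$. Algorithm II is blind. So is the independent-component Metropolis sampler (Algorithm I of [1]) for every $n'$.

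### 1.3. Objectives and key findings

We draw the response at random from the model in Section 2. Its failure region is rugged and nonconvex, and its failure probability is asymptotically the same in every dimension. This isolates the effect of $n$. As $\beta\to\infty$ we find the following.

| Dimension | Method and task | Evaluations |
|---|---|---|
| $n=o(\beta^2/\ln\beta)$ | any black-box method, to find a failure point | at least $p^{-1+o(1)}$ |
| $n\le(1-\varepsilon)\beta^2/e$ | Subset Simulation with blind Step I and thresholds fixed beforehand, to estimate the exceedance curve | at least $p^{-c}$ |
| $n\ge(1+\varepsilon)\beta^2/e$ | Subset Simulation with Algorithm II and long chains, for both tasks | at most $(\ln(1/p))^{C}$ |

In this sense Subset Simulation has the sharp critical dimension

$$n_c=\beta^2/e\sim(2/e)\ln(1/p).\tag{2}$$

Section 2 describes the model. Section 3 states the theorems and relates them to earlier work, and Section 4 illustrates them. The proofs occupy Sections 5 and 6 and two appendices.

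## 2. Random response surface

We measure the input in units of a correlation length $\ell$. Thus $x=\mathbf X/\ell$ has law $\gamma=N(0,\ell^{-2}I_n)$. The response $Y(x)$ is a smooth centered Gaussian field on $\mathbb R^n$ with

$$E\,Y(x)Y(x')=k(x-x'),\qquad k(z)=e^{-|z|^2/2}.\tag{3}$$

This is a common Kriging model of an unknown function. The field is drawn once and stays fixed during the run. We assume that

$$0<\ell\le\min\{1,\ n^{1/4}e^{-2\beta^2/n}\}.\tag{4}$$

If $n/\beta^2$ is bounded away from zero and $\beta$ is large, this only says $\ell\le1$. Write

$$P_Y(b)=\gamma\{x:Y(x)>b\},\qquad p(b)=\Phi(-b),\qquad p=p(\beta).$$

All limits are for $\beta\to\infty$, with $n$ and $\ell$ allowed to depend on $\beta$. A quantity is *negligible* if it is $O(\beta^{-A})$ for every $A$, uniformly in $n$, $\ell$ and $b\in[0,\beta]$. The implied constant may depend on $A$ and $\varepsilon$. Positive constants $C,c$ may change from line to line.

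Two standard facts will be used. First, hypercontractivity [6] gives

$$P(Y(x)>b,\ Y(x')>b)\le p(b)^{2/(1+k(x-x'))}.\tag{5}$$

Second, on a fixed ball of radius 2,

$$\sup\big(|\nabla Y|+\|\nabla^2Y\|_{\rm op}\big)\le C\sqrt n\tag{6}$$

in mean, and also with probability at least $1-Ce^{-cn}$. This follows from Dudley's bound and Gaussian concentration [7]. Indeed, the first and second directional derivatives have bounded variance, and they are Lipschitz in mean square in the point and the direction, with constants free of $n$.

**Lemma 1.** *Under (4), $E\,(P_Y(b)/p(b)-1)^2$ is negligible.*

*Proof.* We have $EP_Y(b)=p(b)$. Let $x,x'$ be independent with law $\gamma$, and put $t=\ln^2\beta$. Then $|x-x'|^2/2$ is distributed as $\chi_n^2/\ell^2$. It is at most $t$ with probability at most

$$(e\ell^2t/n)^{n/2}\le e^{-2\beta^2}(et/\sqrt n)^{n/2}\le e^{-2\beta^2+t^2}.$$

Otherwise $k(x-x')\le e^{-t}$. By (5),

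$$E P_Y(b)^2/p(b)^2\le p^{-1}e^{-2\beta^2+t^2}+p^{-2e^{-t}},$$

which differs from 1 by a negligible amount. ∎

We write $\nu_b$ for the standard Gaussian law conditioned on $(b,\infty)$. We also use the joint law of a field and a conditional sample,

$$\Pi_b(dY,dx)=p(b)^{-1}\,1\{Y(x)>b\}\,P(dY)\,\gamma(dx).\tag{7}$$

Under $\Pi_b$ the value $Y(x)$ has law $\nu_b$.

## 3. Critical dimension

The results are collected here ahead of their derivations. Probabilities refer to both the field and the run.

### 3.1. Above the critical dimension

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Fix $\varepsilon>0$ and $p_0\in(0,1/2)$. Assume (3), (4) and $n\ge(1+\varepsilon)\beta^2/e$. Run the method of Section 1.1 with either threshold rule, using Algorithm II with*

$$a=\exp\{-\ell^2/(n\beta^2)\},\qquad N=\lceil\beta^6\rceil,\qquad M=\lceil\beta^{C_0}\rceil.\tag{8}$$

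*With probability tending to one, the run has $O(\beta^2)$ levels and*

$$\max_{b\in\mathcal G}\big|\hat P(b)/P_Y(b)-1\big|=O(\beta^{-1/2}).$$

*Moreover, the law given $Y$ of a uniformly chosen final survivor approaches $\gamma(\cdot\mid Y>\beta)$ in expected total variation.*

The cost is $O(\beta^{C_0+8})$ evaluations, however large $n$ is and however small $\ell$ is.

### 3.2. Below the critical dimension

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. There is $c=c(\varepsilon)>0$ with the following property. Assume (3), (4) and $n\le(1-\varepsilon)\beta^2/e$. Run the method of Section 1.1 with any blind Step I and with $NM\le e^{c\beta^2}$. Let the thresholds be any grid points fixed before the run; they may depend on $Y$, for instance through pilot runs. Then, with probability tending to one,*

$$\hat P(b_j)\le e^{-c\beta^2}P_Y(b_j)\quad\text{for some }j.$$

In still lower dimension the difficulty belongs to the problem itself.

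**Theorem 3.** *Assume (3), $\beta\ge2$ and $n\le\beta^2$. Consider any randomized procedure that adaptively makes $N_T$ evaluations of $Y$ or its partial derivatives and returns a point $\hat x$. For an absolute constant $C$,*

$$P(Y(\hat x)>\beta)\le C(N_T+1)(2\beta^2)^{n+1}e^{-\beta^2/2}.$$

*In particular, if $n=o(\beta^2/\ln\beta)$, a fixed positive probability of success requires $N_T\ge p^{-1+o(1)}$.*

### 3.3. Relation to earlier work

The analyses of Subset Simulation in [3][8] treat ideal conditional samplers, or let $N\to\infty$ for a fixed problem. The dimension-free spectral gaps in [9] concern a fixed, regular likelihood. Counterexamples with a few variables are given in [10]. These works do not identify a transition with dimension.

The constant $e$ has an antecedent in glass physics. Equation (14) below is a form of the mode-coupling equation for a particle in a random potential, whose trapping transition was derived at a physical level of rigor in [11][12]. Related equations were proved on bounded time intervals in [13].

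For spherical spin glasses, [14][15] give gradient-based samplers with cost polynomial in the dimension. For pure models of large degree, their guarantees reach inverse temperature $e/2$, against a predicted transition at $\sqrt e$. The analogous parameter here is $\beta/\sqrt n$, and Theorem 1 reaches $\sqrt e$. Our setting also differs in its hard thresholds, its use of response values only, and its dimension-free cost.

We borrow several ideas. Chaining weak Poincaré inequalities along a schedule is the approach of [15]. Tilting the field around a sample, and trapping near local maxima, are familiar from [16][17]. Section 5.2 uses the forward–backward decomposition of [18]. Section 5.3 is in the spirit of the indistinguishability of infinite clusters [19]. It shows that the response decorrelates once the chain travels, without showing that the chain explores the whole failure region.

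## 4. Illustrative examples

### 4.1. Size of the critical dimension

The table evaluates (2). The theorems are asymptotic, so it indicates scale only.

| $p$ | $10^{-3}$ | $10^{-6}$ | $10^{-9}$ | $10^{-12}$ |
|---|---|---|---|---|
| $\beta$ | 3.09 | 4.75 | 6.00 | 7.03 |
| $\beta^2/e$ | 3.5 | 8.3 | 13.2 | 18.2 |

### 4.2. Real and hidden variables

Take $\ell=1$ and compare $n=\lfloor\beta^2/3\rfloor$ with $n=\lceil\beta^2/2\rceil$. The two problems have the same covariance function and asymptotically the same exceedance curve. With the prescribed thresholds, the first costs a power of $1/p$ and the second a power of $\ln(1/p)$.

Now split each variable of the first problem into $n'$ hidden variables. Theorem 2 holds for every $n'$ with the same $c$, and it holds for the limiting Algorithm II. The gain therefore needs new directions in which the response actually varies.

## 5. Derivation above the critical dimension

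Throughout this section $n\ge(1+\varepsilon)\beta^2/e$, $b\in[0,\beta]$ and $\theta=b^2/n\le e/(1+\varepsilon)$. Let $\mathcal K_b$ be the transition operator of Algorithm II with $a$ as in (8), acting on $L^2(\Pi_b)$. The main step is the following.

**Proposition 1.** *For every $A$ there is $C_A$, depending only on $A$, such that for large $\beta$, all $M\ge\beta^{C_A}$ and all measurable $\psi$ with $|\psi|\le1$ and $\nu_b(\psi)=0$,*

$$\|\mathcal K_b^M(\psi\circ Y)\|_{L^2(\Pi_b)}\le\beta^{-A}.$$

We prove a corresponding statement for an auxiliary diffusion and then transfer it to Algorithm II.

### 5.1. Conditional distribution of the field given a path

Let $Q$ be the law of $(Y,x)$ with density $e^{bY(x)-b^2/2}$ relative to $P\otimes\gamma$. Put $k_x=k(\cdot-x)$. By the Cameron–Martin formula, under $Q$ the point $x$ has law $\gamma$, and $Y-bk_x$ is an independent copy of the centered field. Since $b\le C\sqrt n$, with $Q$-probability at least $1-Ce^{-cn}$,

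$$\ell|x|\le2\sqrt n\quad\text{and (6) holds on the ball }B(x,2).\tag{9}$$

Start from $Q$ the diffusion

$$dx_t=v(x_t)\,dt+dW_t,\qquad v(x)=\big(b\nabla Y(x)-\ell^2x\big)/n,$$

where $W$ is a Brownian motion with covariance $(2t/n)I$. It does not explode, because $\nabla Y$ almost surely grows sublinearly. Its generator $L=\Delta/n+v\cdot\nabla$ is reversible for $e^{bY}\gamma$. Hence $(Y,x_t)$ is stationary and reversible. Write $L_0$ for the generator with $b=0$.

Let $\mathcal H$ be the reproducing kernel space of $k$. For $u\in\mathcal H$, let $Y[u]$ be the associated Gaussian functional, so that $Y[k_x]=Y(x)$. For a path on $[0,t]$ define

$$S(u)=Y[u]-\frac b2\{u(x_0)+u(x_t)\}+\frac b2\int_0^tLu(x_s)\,ds,$$

$$V(u,u')=\langle u,u'\rangle_{\mathcal H}+\frac\theta2\int_0^t\nabla u(x_s)\cdot\nabla u'(x_s)\,ds.$$

Both are unchanged by time reversal. If $u$ depends on the path only through $x_0$, Itô's formula gives

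$$S(u)=Y[u]-b\,u(x_0)-\frac b2\int_0^t\nabla u(x_s)\cdot dW_s.\tag{10}$$

**Lemma 2.** *Condition on the path, and let $u,u'\in\mathcal H$ depend on it arbitrarily. Then $S(u)$ has law $N(0,V(u,u))$. If $\partial_u$ denotes differentiation of a functional of $Y$ in the direction $u$, then $\partial_uS(u')=V(u,u')$, and for smooth cylindrical $\Psi$ with derivatives of polynomial growth,*

$$E[S(u)\Psi\mid{\rm path}]=E[\partial_u\Psi\mid{\rm path}].\tag{11}$$

*Proof.* By Girsanov's theorem and Itô's formula, the joint density $R$ of field and path, relative to the case $b=0$, satisfies

$$\ln R=-\frac{b^2}2+\frac b2\{Y(x_0)+Y(x_t)\}-\int_0^t\Big(\frac b2L_0Y+\frac\theta4|\nabla Y|^2\Big)(x_s)\,ds.$$

For $b=0$ the field and the path are independent. The conditional law of $Y$ is therefore proportional to $R\,dP$. Since $\ln R$ is quadratic in $Y$ and $S(u)=Y[u]-\partial_u\ln R$, the Cameron–Martin formula gives

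$$E[\Psi(Y+u)\mid{\rm path}]=E\big[\Psi(Y)\,e^{S(u)-V(u,u)/2}\mid{\rm path}\big].$$

Replace $u$ by $\lambda u$. Taking $\Psi=1$ gives the law of $S(u)$, and differentiating at $\lambda=0$ gives (11). The formula for $\partial_uS(u')$ is read from the definitions. ∎

### 5.2. Escape of the diffusion

Put $\tau=\lceil\beta^2\ln^2\beta\rceil/\beta^2$.

**Lemma 3.** *There is $c_\varepsilon>0$ such that, outside an event of negligible probability,*

$$|x_s-x_{s'}|^2\ge c_\varepsilon|s-s'|-1\qquad\text{for all }s,s'\in[0,2\tau].$$

*Proof.* Write $Z=\tilde O(\zeta)$ if, for each $\kappa>0$, we have $|Z|\le\beta^\kappa\zeta$ outside an event of negligible probability. All such bounds below are uniform in their polynomially many indices.

Let $\delta=1/\beta$, so that $1/n\le e\delta^2$. For times $i\delta\le3\tau$ put

$$y_i=x_{i\delta},\qquad d_i=y_{i+1}-y_i,\qquad m_i=W_{(i+1)\delta}-W_{i\delta},\qquad \bar m_i=m_i-2d_i.$$

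The reversed path solves the same equation, and $\bar m_i$ is its noise increment on the same interval. Thus $m_i$ is independent of the path before time $i\delta$, and $\bar m_i$ is independent of the path after time $(i+1)\delta$. Each has law $N(0,(2\delta/n)I)$.

By (9) and stationarity, outside a negligible event $v$ is bounded by $C$ and is $C$-Lipschitz on every $B(y_i,2)$. Hence the path moves by $\tilde O(\delta^{1/2})$ on each interval, all distances $|y_i-y_j|$ are $\tilde O(1)$, and

$$d_i=m_i+\delta v(y_i)+\tilde O(\delta^{3/2}).$$

Both $|d_i|^2$ and $d_i\cdot m_i$ equal $2\delta+\tilde O(\delta^{3/2})$. For $i\le j<l$, independence shows that $(y_j-y_i)\cdot m_j$ and $(y_l-y_{j+1})\cdot\bar m_j$ are $\tilde O(\delta^{3/2})$.

Define $D_{il}=|y_l-y_i|^2/2$ and $\rho_{il}=(D_{il}-D_{i+1,l})/\delta$. Then

$$\delta\rho_{jl}=(y_l-y_{j+1})\cdot d_j+|d_j|^2/2.$$

Substituting $d_j=(m_j-\bar m_j)/2$ gives, for $i\le j<l$,

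$$\delta\rho_{jl}=\tfrac12(y_l-y_i)\cdot m_j+\tilde O(\delta^{3/2}).\tag{12}$$

Substituting instead $d_i=-\bar m_i-\delta v(y_i)+\tilde O(\delta^{3/2})$, and using $\ell^2|y_i|/n\le2/\sqrt n$, gives

$$\rho_{il}=1-\frac bn(y_l-y_i)\cdot\nabla Y(y_i)+\tilde O(\delta^{1/2}).\tag{13}$$

Now apply Lemma 2 on $[i\delta,l\delta]$ with

$$u(x)=(y_l-y_i)\cdot(x-y_i)\,k(x-y_i).$$

Here $Y[u]=(y_l-y_i)\cdot\nabla Y(y_i)$. Both $\|u\|_{\mathcal H}$ and $\sup|\nabla u|$ are at most $|y_l-y_i|$, so $S(u)=\tilde O(1)$. Formula (10) applies to each coordinate of $(x-y_i)k(x-y_i)$. By linearity, with $z_s=x_s-y_i$,

$$(y_l-y_i)\cdot\nabla Y(y_i)=\frac b2(y_l-y_i)\cdot\int_{i\delta}^{l\delta}k(z_s)(I-z_sz_s^{T})\,dW_s+\tilde O(1).$$

The integral differs from $\sum_{j=i}^{l-1}e^{-D_{ij}}m_j$ by a vector martingale with total quadratic variation $\tilde O(\delta+1/n)$. By stopping and the dimension-free Burkholder–Davis–Gundy inequality, this difference is $\tilde O(\delta^{1/2})$. Combining this with (12) and (13), we obtain the memory equation

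$$\rho_{il}+\theta\delta\sum_{j=i}^{l-1}e^{-D_{ij}}\rho_{jl}=1+\tilde O(\beta^{-1/2}).\tag{14}$$

Lemma 7 in Section 9 is a deterministic statement about (14). It gives $D_{il}\ge c_\varepsilon\delta(l-i)$, and it is the only place where $\theta<e$ is needed. Interpolating between grid times and decreasing $c_\varepsilon$ completes the proof. ∎

### 5.3. Decorrelation of the response

**Lemma 4.** *Uniformly over measurable $F=F(Y,x)$ and $\psi$, both bounded by 1,*

$$|{\rm Cov}_Q(F,\psi\circ Y)|\le C\sqrt\tau\,\|F(Y,x_\tau)-F(Y,x_0)\|_2+\text{negligible}.$$

*Proof.* By approximation we may take $\psi$ smooth with compact support. Subtract its mean under $N(b,1)$. Stein's equation $(y-b)\chi(y)-\chi'(y)=\psi(y)$ then has a solution with $|\chi|,|\chi'|\le4$ [20]. Write $Y_s=Y(x_s)$ and

$$\Xi_t=\psi(Y_0)-\frac b2\chi(Y_0)\int_0^t\nabla k(x_s-x_0)\cdot dW_s.$$

For $t\le2\tau$ we have $\|\Xi_t\|_2\le C\sqrt\tau$. Let $\bar\Xi_t$ be the same functional of the path reversed on $[0,2\tau]$. By (10), on this interval,

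$$\Xi_{2\tau}=\chi(Y_0)S(k_{x_0})-\chi'(Y_0),\qquad \bar\Xi_{2\tau}=\chi(Y_{2\tau})S(k_{x_{2\tau}})-\chi'(Y_{2\tau}).$$

Two applications of (11) give

$$E\,\Xi_{2\tau}\bar\Xi_{2\tau}=E\big[\chi(Y_0)\chi(Y_{2\tau})V(k_{x_0},k_{x_{2\tau}})+\chi'(Y_0)\chi'(Y_{2\tau})k(x_0-x_{2\tau})^2\big].$$

Every time in $[0,2\tau]$ is at least $\tau\ge\ln^2\beta$ away from one endpoint. By Lemma 3 the right side is therefore negligible. The same lemma and the Itô isometry show that $\|\Xi_{2\tau}-\Xi_\tau\|_2$ is negligible. Hence so is $E\,\Xi_\tau\bar\Xi_\tau$.

Given $(Y,x_\tau)$, the two halves of the path, both read outward from time $\tau$, are independent and identically distributed. Thus $\Gamma=E[\Xi_\tau\mid Y,x_\tau]$ satisfies $E\Gamma^2=E\,\Xi_\tau\bar\Xi_\tau$, which is negligible. Finally, the stochastic integral has mean zero given $(Y,x_0)$. The covariance therefore equals

$$E\,F(Y,x_0)\Xi_\tau=E\big[(F(Y,x_0)-F(Y,x_\tau))\,\Xi_\tau\big]+E\,F(Y,x_\tau)\Gamma,$$

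and the Cauchy–Schwarz inequality completes the proof. ∎

### 5.4. Transfer to Algorithm II

For $f=f(Y,x)$ let $\mathcal E(f)=2\langle f,(I-\mathcal K_b)f\rangle_{\Pi_b}$. This is the mean squared change of $f$ in one stationary step of Algorithm II. Put $h=\beta^{-2}$. The next lemma is proved in Section 10.

**Lemma 5.** *There are absolute constants $C,c$ with the following property. Fix $K\ge1$ and let $\beta$ be large. There is $w\ge K\ln\beta/(1+b)$ such that every $f$ with $|f|\le1$ has a modification $F$ with $|F|\le1$, $F=f$ on $\{b<Y(x)\le b+w\}$, and*

$$\|F(Y,x_h)-F(Y,x_0)\|_2^2\le\beta^{CK}\mathcal E(f)+\beta^{-cK}.$$

*Proof of Proposition 1.* Given $f$, take $F$ and $w$ from Lemma 5. Put

$$\tilde\psi(y)=\psi(y)e^{-b(y-b)}1\{b<y\le b+w\},\qquad c_b=e^{-b^2/2}/p(b)\le C\beta.$$

The omitted tail satisfies $\nu_b(b+w,\infty)\le e^{-bw-w^2/2}\le C\beta^{-K}$. Comparing the densities of $\Pi_b$ and $Q$, and using $\nu_b(\psi)=0$, we get

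$$\langle f,\psi\circ Y\rangle_{\Pi_b}=c_b\,{\rm Cov}_Q(F,\tilde\psi\circ Y)+O(\beta^{-K}).$$

Apply Lemma 4, split $[0,\tau]$ into $\tau/h$ steps, and apply Lemma 5 to each step. Choosing $K$ large in terms of $A$ gives

$$|\langle f,\psi\circ Y\rangle_{\Pi_b}|\le\beta^{CK}\mathcal E(f)^{1/2}+\tfrac12\beta^{-2A}.\tag{15}$$

Step I is an Ornstein–Uhlenbeck transition, which is a positive semidefinite operator. Restricting it to $\{Y>b\}$ and adding the rejection term preserves this property. So the spectrum of $\mathcal K_b$ lies in $[0,1]$.

Take $f=\mathcal K_b^{2M}(\psi\circ Y)$. The left side of (15) is then $\|\mathcal K_b^M(\psi\circ Y)\|^2$, and

$$\mathcal E(f)\le2\max_{0\le\lambda\le1}\lambda^{4M}(1-\lambda)\le1/M.$$

The proposition follows. ∎

### 5.5. Proof of Theorem 1

The grid cuts the real line into $O(\beta^3)$ cells. Thresholds, survivors and estimates depend on the samples only through the cells of their responses. Call a run *ideal* if the cells at level $j$ are drawn independently from $\nu_{b_j}$, with the same rules for thresholds and parents.

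*Accuracy of the ideal run.* By Hoeffding's inequality, with probability $1-o(1)$ all the fractions in (1) are within $\beta^{-5/2}$ of their conditional means. Neighboring grid points have values of $p(b)$ in the ratio $1+O(1/\beta)$. Hence $p(b_{j+1})/p(b_j)=p_0+o(1)$ at every level but the last, where the ratio is at least $p_0-o(1)$. There are thus $O(\beta^2)$ levels, and $\hat P(b)/p(b)=1+O(\beta^{-1/2})$ on $\mathcal G$.

*Coupling.* Generate an ideal run independently of $Y$, and attach positions to it as follows. Consider a sample of level $j$ with cell $I$. If $j=0$, put $\mu=\gamma$. Otherwise put $\mu=\mathcal K_{b_j}^M(x,\cdot)$, where $x$ is the position of its parent. With probability

$$\min\{1,\ \mu(Y\in I)/\nu_{b_j}(I)\}$$

give the sample a position drawn from $\mu(\cdot\mid Y\in I)$. Otherwise declare it and its descendants *lost*.

Averaged over the cell, the law of the new position is bounded above by $\mu$. The law of the whole construction, restricted to the event that nothing is lost, is therefore bounded above by the law of the real run. It remains to show that this event has probability $1-o(1)$.

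Condition on $b_1,\dots,b_j$ and on the survivor sets and parent choices leading to level $j$. The event that a threshold and its survivor set take given values imposes nothing on the survivors except that they exceed the threshold. So the survivors of level $i<j$ have independent cells with law $\nu_{b_{i+1}}$.

We claim that for each such survivor, the law of $(Y,\text{position})$, restricted to its not being lost, is at most $\Pi_{b_{i+1}}$. Indeed, if the law for its parent is at most $\Pi_{b_i}$, then its own law is at most

$$\frac{p(b_i)}{p(b_{i+1})}\,1\{Y>b_{i+1}\}\ \Pi_{b_i}\mathcal K_{b_i}^M=\Pi_{b_{i+1}}.$$

The same computation with $P\otimes\gamma$ starts the induction at level 0.

Consequently a given sample of level $j\ge1$ is the first in its ancestral line to be lost with probability at most

$$\sum_IE_{\Pi_{b_j}}\big|\mathcal K_{b_j}^M(x,\{Y\in I\})-\nu_{b_j}(I)\big|\le C\beta^{3-A},$$

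by Proposition 1. At level 0 the same bound follows from Lemma 1. There are at most $C\beta^3N\le C\beta^9$ samples in any run. Taking $A=13$ and $C_0=C_{13}$, nothing is lost with probability $1-o(1)$.

Lemma 1 allows $p(b)$ to be replaced by $P_Y(b)$ throughout the grid, which proves the error bound. The claim also shows that the joint law of $Y$ and a final survivor is within $o(1)$ of $\Pi_\beta$ in total variation. By Lemma 1, $\Pi_\beta$ is within $o(1)$ of $P(dY)\gamma(dx\mid Y>\beta)$. This proves the last assertion. ∎

## 6. Derivation below the critical dimension

Below the critical dimension, a typical high sample lies close to a local maximum whose height is determined by the level. Accepted moves cannot change this maximum, so one ancestral line cannot be typical at two well-separated levels.

### 6.1. Response around a conditional sample

We use the following case of Theorem 1.1 of [21]. Let $\xi(t)=\sum_{j\ge1}a_jt^j$ be entire, with $a_j\ge0$ and $0<\xi''(1)<\xi'(1)$. For a centered Gaussian field on the unit sphere of $\mathbb R^n$ with covariance $\xi(\sigma\cdot\sigma')$, the maximum divided by $\sqrt n$ converges in probability to $\sqrt{\xi'(1)}$ as $n\to\infty$.

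Put

$$m_b(r)=be^{-r^2/2}+r\sqrt n.$$

**Lemma 6.** *Fix a compact interval $I\subset[0,1)$ and $\zeta>0$. There is $c>0$ such that for large $\beta$, all $n\le\beta^2$ and all $b\in[0,\beta]$,*

$$\Pi_b\Big(\Big|\max_{|z|\in I}Y(x+z)-\max_Im_b\Big|>\zeta\beta\Big)\le e^{-c\beta^2}.$$

*Proof.* Write $Y(x+z)=k(z)Y(x)+G(z)$. Under $\Pi_b$, the field $G$ is centered Gaussian with variance at most 1, and it is independent of $(x,Y(x))$. Since $\nu_b(b+t,\infty)\le e^{-t^2/2}$, we may replace $Y(x)$ by $b$.

On the sphere $|z|=r\in(0,1)$, the covariance of $G$ is given by $\xi(t)=e^{-r^2}(e^{r^2t}-1)$. Here $\xi''(1)=r^4<r^2=\xi'(1)$. The maximum of $G$ on this sphere is therefore $r\sqrt n+o(\beta)$ in probability. This is the cited theorem when $n\to\infty$, and it is trivial when $n$ is bounded.

By (6), the Lipschitz constant of $bk+G$ on the unit ball has mean $O(\beta)$. Finite nets of radii then give

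$$\max_{|z|\in I}(bk+G)=\max_Im_b+o(\beta)$$

in probability. Gaussian concentration of this maximum about its median gives the exponential bound. ∎

Since $re^{-r^2/2}$ has maximum $e^{-1/2}$ at $r=1$, the profile $m_b$ has a local maximum in $(0,1)$ exactly when $b^2>en$. This is the geometric origin of (2).

### 6.2. Proof of Theorem 2

*Typical points.* Choose $v_0,r_0\in(0,1)$ with

$$v_0r_0e^{-r_0^2/2}>\sqrt{(1-\varepsilon)/e}.$$

Let $b_*$ be the first grid point not below $v_0\beta$. For $b\ge b_*$ we have $m_b'\le-c_\varepsilon\beta$ on $[r_0,1]$. Put

$$\sigma=\frac{1-r_0}4,\qquad \zeta=\frac{1-v_0}4,\qquad H(x)=\max_{B(x,r_0+2\sigma)}Y,\qquad \mu(b)=\max_{[0,r_0]}m_b.$$

Call $x$ *$b$-typical* if the maxima of $Y$ over $B(x,r_0+\sigma)$ and $B(x,r_0+3\sigma)$ coincide, and $|H(x)-\mu(b)|\le\zeta\beta$. Two facts follow.

(i) If $x$ is $b$-typical and $|x'-x|\le\sigma$, then $H(x')=H(x)$. This is because $B(x',r_0+2\sigma)$ lies between the two balls above.

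(ii) A $b_*$-typical point and a $\beta$-typical point have different values of $H$. This is because $\mu(\beta)-\mu(b_*)\ge e^{-1/2}(\beta-b_*)>2\zeta\beta$ for large $\beta$.

For grid points $b\ge b_*$, let $U_b$ be the $\gamma$-measure of the points with $Y>b$ that are not $b$-typical. Let $U_b'$ be the probability, given $Y$, that an unconditioned sample and its Step I candidate at threshold $b$ both have $Y>b$ and are more than $\sigma$ apart.

Lemma 6, applied to $[0,r_0]$, $[0,r_0+2\sigma]$ and $[r_0+\sigma,r_0+3\sigma]$, bounds $EU_b$. Since Step I is blind, (5) bounds $EU_b'$. Together they give

$$E(U_b+U_b')\le e^{-c_1\beta^2}p(b)$$

for some $c_1=c_1(\varepsilon)>0$. By Markov's inequality and Lemma 1, with probability $1-o(1)$ the field satisfies

$$U_b+U_b'\le e^{-c_1\beta^2/2}p(b)\quad(b\in\mathcal G,\ b\ge b_*),\qquad P_Y(b)\ge p(b)/2\quad(b\in\mathcal G).\tag{16}$$

Fix such a field, and fix the thresholds.

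*An accurate run sees only typical points.* For the state $x$ of any chain of level $j$, after any fixed number of steps, and for any $\varphi\ge0$,

$$E[\hat P_j\,\varphi(x)]=\int_{Y>b_j}\varphi\,d\gamma.\tag{17}$$

This is the usual unbiasedness identity. Selection of a uniform survivor carries it from one level to the next, and the Markov steps preserve it. With hidden variables it holds on the hidden space.

Take $c=c_1/8$. Let $\mathcal A$ be the event that $\hat P_j>e^{-c\beta^2}P_Y(b_j)$ for every $j$. Let $\mathcal B$ be the event that one of the following happens:

- a state of some level $j$ has $Y>b$ without being $b$-typical, for some grid point $b\ge\max(b_j,b_*)$;
- a move longer than $\sigma$ is accepted at a level with $b_j\ge b_*$.

On $\mathcal A$ we have $\hat P_j\ge e^{-c\beta^2}p(b)/2$ for all $b\ge b_j$. By (16), (17) and a union bound,

$$P(\mathcal A\cap\mathcal B)\le C\beta^6NM\,e^{c\beta^2}e^{-c_1\beta^2/2}\to0.$$

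*Contradiction.* Suppose that $\mathcal A$ occurs and $\mathcal B$ does not. Some sample then has $Y>\beta$, and it is $\beta$-typical. Consider its ancestor at the last level with $b_j<b_*$. This ancestor has $Y>b_*$, so it is $b_*$-typical. All later states on the line are typical for their own thresholds, and all later moves have length at most $\sigma$. By (i), $H$ is constant along the line, which contradicts (ii). Hence $\mathcal A\subset\mathcal B$, and $P(\mathcal A)\to0$. ∎

### 6.3. Proof of Theorem 3

Add one evaluation at $\hat x$. Each evaluation is $Y[u_i]$ for some $u_i\in\mathcal H$ determined by the past. Gram–Schmidt orthogonalization, omitting redundant evaluations, gives orthonormal functions $e_i$ determined by the past. Each $\xi_i=Y[e_i]$ is standard Gaussian given the past. The function $\hat Y=\sum_i\xi_ie_i$ satisfies $\hat Y(\hat x)=Y(\hat x)$.

The Fourier transform of $k$ is $(2\pi)^{n/2}e^{-|\omega|^2/2}$. By the Cauchy–Schwarz inequality and Plancherel's theorem, every unit vector $u\in\mathcal H$ extends to an entire function with

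$$|u(x+\mathrm iy)|^2\le e^{2|y|^2},\qquad\int_{\mathbb R^n}|u(x+\mathrm iy)|^2dx\le(2\pi)^{n/2}e^{2|y|^2}.\tag{18}$$

Let $r=\beta^{-2}$, and let $\Omega\subset\mathbb C^n$ be the strip $\max_\alpha|y_\alpha|\le r$. On $\Omega$ we have $|y|^2\le\beta^{-2}$.

Realize the $\xi_i$ as increments of a Brownian motion. For fixed $z\in\Omega$, ${\rm Re}\,\hat Y(z)$ is then the final value of a continuous martingale with quadratic variation

$$V(z)=\sum_i({\rm Re}\,e_i(z))^2\le s^2,\qquad s^2=e^{2/\beta^2},$$

by (18) and Bessel's inequality. By Doob's inequality this martingale reaches $1/\beta$ with probability at most $\beta^2EV(z)$. It then rises by a further $t$ with conditional probability at most $e^{-t^2/(2s^2)}$. Therefore

$$E\big({\rm Re}\,\hat Y(z)-\beta+1/\beta\big)_+\le\beta^2EV(z)\int_{\beta-2/\beta}^\infty e^{-t^2/(2s^2)}dt\le C\beta e^{-\beta^2/2}EV(z).$$

Also, by (18), $\int_\Omega V\le C(N_T+1)(2r)^n(2\pi)^{n/2}$.

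If $\hat Y(\hat x)>\beta$, the mean value property on the polydisc of radius $r$ around $\hat x$ gives

$$\int_\Omega\big({\rm Re}\,\hat Y-\beta+1/\beta\big)_+\ge(\pi r^2)^n/\beta.$$

Markov's inequality now gives the theorem, because $2r\sqrt{2\pi}/(\pi r^2)\le2\beta^2$. ∎

## 7. Conclusions

For Gaussian random response surfaces with squared-exponential covariance and short correlation length, the experience that motivated [1] has a precise form. In low dimension, no black-box method improves on the exponent of direct Monte Carlo for finding a failure point. Above about $(2/e)\ln(1/p)$ variables, Subset Simulation with Algorithm II has polylogarithmic cost. For thresholds fixed before the run the constant $2/e$ is sharp, and hidden variables cannot lower it.

The results are asymptotic and concern typical responses from one model. Theorem 1 uses much longer chains than are customary, and its exponent has not been optimized. Theorem 2 does not cover thresholds adapted within the same run. Short chains, other covariances and that adaptive lower bound are not settled here.

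## 9. Appendix. Stability of the memory equation

**Lemma 7.** *For each $\varepsilon>0$ there are $c,\eta>0$ with the following property. Let $0\le\theta\le e/(1+\varepsilon)$ and $0<\delta\le1$. Let $(D_{il})_{i\le l}$ be a finite array with $D_{ii}=0$, and put $\rho_{il}=(D_{il}-D_{i+1,l})/\delta$. If the left side of (14) is within $\eta$ of 1 for all $i<l$, then $D_{il}\ge c\delta(l-i)$.*

*Proof.* The case $\theta=0$ is immediate, so let $\theta>0$.

*Exact solution.* Define $r_0,r_1,\dots$ recursively by

$$\sum_{i=0}^j\alpha_ir_{j-i}=1,\qquad\alpha_0=1+\theta\delta,\qquad\alpha_i=\theta\delta e^{-\phi_i}\ \ (i\ge1),\qquad\phi_i=\delta\sum_{j<i}r_j.\tag{19}$$

The sequence $\omega_0=r_0$, $\omega_j=r_j-r_{j-1}$ is the convolution inverse of $\alpha$. We show by Kaluza's argument [22] that $r$ is nonnegative and nonincreasing.

Suppose this holds up to index $j-1$. Then $\alpha_0,\dots,\alpha_j$ are nonincreasing, and their successive ratios $\alpha_i/\alpha_{i-1}$ are nondecreasing. Subtracting consecutive equations gives

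$$\alpha_0r_j=\sum_{i=1}^j(\alpha_{i-1}-\alpha_i)r_{j-i}\ge0.$$

Also $\omega_1=-\alpha_1\omega_0/\alpha_0\le0$, and for $j\ge2$,

$$\alpha_0\omega_j=\sum_{i=1}^{j-1}\omega_i\,\alpha_{j-1-i}\Big(\frac{\alpha_j}{\alpha_{j-1}}-\frac{\alpha_{j-i}}{\alpha_{j-1-i}}\Big)\le0.$$

This closes the induction. In particular $r_j\le1$ and $\sum_j|\omega_j|\le2$.

*Lower bound.* Put $B_j=\alpha_0+\dots+\alpha_j$. Splitting equation (19) of index $2j$ after $i=j$ gives

$$1\le B_jr_j+\theta\phi_je^{-\phi_j}\le B_jr_j+\theta/e.$$

Thus $B_jr_j\ge\varepsilon_1$, where $\varepsilon_1=\varepsilon/(1+\varepsilon)$. Consequently

$$\ln\frac{B_j}{B_{j-1}}\le\frac{\alpha_j}{B_{j-1}}\le\frac\theta{\varepsilon_1}\,\delta r_{j-1}e^{-\phi_j}\le\frac e{\varepsilon_1}\int_{\phi_{j-1}}^{\phi_j}e^{-\phi}\,d\phi.$$

Summing gives $B_j\le4e^{e/\varepsilon_1}$. Hence $r_j\ge2c$ for all $j$, with $c=\varepsilon_1e^{-e/\varepsilon_1}/8$.

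*Perturbation.* Let $E_j$ be the maximum of $|\rho_{il}-r_{l-1-i}|$ over $0\le l-1-i\le j$. Suppose that $E_{j-1}\le c$, which is vacuous for $j=0$. For $1\le t\le j$, telescoping gives

$$|D_{i,i+t}-\phi_t|\le t\delta E_{t-1},$$

and both numbers are at least $ct\delta$. All values of $\rho$ of lag at most $j-1$ are bounded by 2.

For fixed $l$, subtract (19) from (14), move the difference of the two kernels to the right side, and convolve with $\omega$. This gives

$$E_j\le2\eta+4\theta\delta\sum_{t=1}^jt\delta\,e^{-ct\delta}E_{t-1}.$$

Since $\delta\sum_{t\ge1}t\delta e^{-ct\delta}\le c^{-2}$, the discrete Gronwall inequality gives $E_j\le2\eta e^{4e/c^2}$. This is at most $c$ if $\eta$ is small enough. By induction every $\rho_{il}$ is at least $c$, and the lemma follows by telescoping. ∎

## 10. Appendix. Comparison of the diffusion with Algorithm II

This appendix proves Lemma 5. The idea is to push both ends of a diffusion step along the gradient until they lie just above the threshold. Put $\Lambda=\sqrt{K\ln\beta}$. All constants here are absolute, and $Y$ is suppressed in the arguments of $f$ and $F$.

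### 10.1. Replacing the diffusion step

Given $(Y,x_0)$, the density of the path on $[0,h]$ relative to the case $b=0$ is

$$\exp\Big\{\frac b2\int_0^h\nabla Y\cdot dW+\frac\theta4\int_0^h|\nabla Y|^2ds\Big\}.$$

By (9), outside an event of negligible probability, both the second term and the quadratic variation of the first are at most $Cb^2h\le C$. The density is thus at most $e^\Lambda$ outside an event of probability $Ce^{-c\Lambda^2}$. For $b=0$, the transition over time $h$ is exactly Step I with $a$ as in (8). Hence

$$\|F(x_h)-F(x_0)\|_2^2\le e^\Lambda E^\circ\big(F(x')-F(x)\big)^2+Ce^{-c\Lambda^2},\tag{20}$$

where under $E^\circ$ the pair $(Y,x)$ has law $Q$ and $x'$ is the Step I candidate.

Under this law, $Y-bk_x$ is a centered field independent of $(x,x')$. Put $d=x'-x$, $g=\nabla Y(x)$ and $g'=\nabla Y(x')$. Outside an event of probability $Ce^{-c\Lambda^2}$, the bounds (9) hold, and

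$$\begin{aligned}
&|d|^2=2h\big(1+O(\Lambda/\sqrt n)\big),&&|g|^2,\ |g'|^2=n+O(\Lambda\sqrt n),\\
&Y(x)=b+O(\Lambda),&&Y(x')-Y(x)=O(\Lambda/\beta),\\
&d\cdot g'=O(\Lambda/\beta),&&d\cdot(g'-g)=-b|d|^2+O(\Lambda h),\\
&\Delta Y(x),\ \Delta Y(x')=-nb+O(\Lambda n).
\end{aligned}\tag{21}$$

The first line consists of chi-squared bounds. The others are Gaussian tail bounds given $(x,x')$, for variances at most $1$, $|d|^2$, $|d|^2$, $3|d|^4$ and $3n^2$ respectively. Call this event *good*.

### 10.2. Construction of $F$

Let $T_q(x)=x+q\nabla Y(x)/n$. On the good event, for $|q|\le C\Lambda$, Taylor's formula gives

$$|Y(T_qx)-Y(x)-q|\le\kappa|q|/2,\qquad\kappa=C_1\Lambda/\beta,$$

and the same holds at $x'$. Put $w=C_2\Lambda^2/(1+b)$ with $C_2$ large. Let $q(y)$ be the number

$$\begin{cases}(1+\kappa)(b-y),&y<b,\\0,&b\le y\le b+w,\\b+w-y,&y>b+w,\end{cases}$$

rounded up to a multiple of $1/\beta$. Extend $f$ by zero to $\{Y\le b\}$ and define

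$$F(x)=f\big(T_{q(Y(x))}(x)\big).$$

Then $|F|\le1$, and $F=f$ on $\{b<Y\le b+w\}$.

Write $q=q(Y(x))$, $q'=q(Y(x'))$, $z=T_qx$ and $z'=T_{q'}x'$. On the good event, the choices of $\kappa$ and $w$ give, almost surely,

$$Y(z)>b,\quad Y(z')>b,\quad q=O(\Lambda),\quad q'-q=O(\Lambda/\beta),\quad b\,(Y(x)+q-b)\le C\Lambda^2.\tag{22}$$

### 10.3. Change of variables

The joint density of a sample from $\gamma$ and its candidate is

$$\varrho(x,x')\propto\exp\{-\lambda|x-x'|^2-\lambda'(|x|^2+|x'|^2)\},$$

where

$$\lambda=\frac{\ell^2a}{2(1-a^2)}=\frac n{4h}\big(1+O(n^{-2})\big),\qquad\lambda'=\frac{\ell^2}{2(1+a)}.$$

We have $z'-z=d+q(g'-g)/n+(q'-q)g'/n$, and $|g'-g|\le C\sqrt n\,|d|$ by (9). Expanding the square and using (21) and (22),

$$|z'-z|^2-|d|^2=-4qbh/n+O(\Lambda^2h/n).$$

By (9), the $\lambda'$ term changes by $O(\Lambda)$. Hence $\varrho(z,z')=\varrho(x,x')\,e^{qb+O(\Lambda^2)}$.

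For fixed $q$, the Jacobian of $T_q$ satisfies

$$\ln\det\big(I+q\nabla^2Y/n\big)=q\,\Delta Y/n+O(\Lambda^2)=-qb+O(\Lambda^2).$$

For fixed $(q,q')$, the Jacobian $\mathcal J$ of $(x,x')\mapsto(z,z')$ is therefore $e^{-2qb+O(\Lambda^2)}$. Using the last bound in (22) and $p(b)\le e^{-b^2/2}$, we get

$$\varrho(x,x')\,e^{bY(x)-b^2/2}\le e^{C\Lambda^2}\varrho(z,z')\,\mathcal J/p(b).\tag{23}$$

For fixed $Y$ and $(q,q')$, the map is one-to-one on good pairs. Indeed, two points at which (6) holds on a unit ball, and which have the same image under $T_q$, are within $C\Lambda/\sqrt n<1$ of each other. On that ball $q\nabla Y/n$ is a strict contraction, so the points coincide.

There are $O(\Lambda^2\beta^2)$ possible pairs $(q,q')$. Changing variables for each of them and using (22) and (23),

$$E^\circ\big[(F(x')-F(x))^2;\ \text{good}\big]\le\frac{C\Lambda^2\beta^2e^{C\Lambda^2}}{p(b)}\,E\iint_{Y(z),\,Y(z')>b}\big(f(z')-f(z)\big)^2\varrho(z,z')\,dz\,dz'.$$

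The right side equals $C\Lambda^2\beta^2e^{C\Lambda^2}\mathcal E(f)$. Add the contribution $Ce^{-c\Lambda^2}$ of the complementary event and substitute into (20). Since $\Lambda^2=K\ln\beta$, this proves Lemma 5. ∎
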